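\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\renewcommand\labelenumi{(\roman{enumi})}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\s}{\mathbb{S}^2}
\newcommand{\K}{\mathcal{K}}
\newcommand{\rb}{\bar\rho}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{The mean-square limits of SPHARMA and SPHAR processes\\ with independent innovations}
\author{Claude}
\date{Autonomous unpublished manuscript}
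\maketitle

\begin{abstract}
Spherical functional ARMA (SPHARMA) processes approximate purely non-deterministic isotropic stationary fields in mean square, provided that their innovations need only be uncorrelated. We determine what they approximate when the innovations are independent. Assuming only finite variance, we prove that the limits are exactly the two-sided linear fields with i.i.d.\ isotropic noise; that is, this class is closed in the $\rb$ distance. The limits of causal spherical autoregressions are those linear fields whose transfer functions, apart from an independent Gaussian part, lie in $H^2$ and have no zeros in the unit disc. Singular inner factors do occur. We also solve both problems for vector time series of full rank, where one independent Gaussian shock removes every restriction on the zeros, and we show that closedness fails for general functional linear processes.

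\smallskip
\noindent\textit{Keywords:} spherical functional ARMA, non-Gaussian linear processes, $\rb$ distance, minimum phase, functional time series

\noindent\textit{MSC 2020 subject classifications:} primary 62M10, 60G10; secondary 60G60, 62M15, 30H10.
\end{abstract}

\section{Introduction}

Global data in climate science, geophysics and cosmology are naturally described by random fields indexed by the sphere and by time. Among the dynamic models for such fields, the spherical functional autoregressions (SPHAR) of Caponera and Marinucci now have a developed estimation theory \cite{CM,CDV,DV}. Their use outside exactly specified situations is supported by the work of Caponera \cite{Cap}. She introduced the SPHARMA class and deduced from a Wold decomposition that a purely non-deterministic isotropic stationary field can be approximated by spherical moving averages in $L^2(\Omega)$, uniformly in time.

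The noise in that approximation is the Wold innovation, which is only uncorrelated. It carries all the nonlinear dynamics of the field, so the operators and the law of one innovation do not determine the process. The estimation theory just quoted assumes independent innovations instead, as do the usual simulation and residual bootstrap of a fitted model. We call such models \emph{strong}. The distinction is immaterial for Gaussian fields. For non-Gaussian fields, which are of current interest on the sphere \cite{GM}, it leaves a basic question open: \emph{which fields can be approximated by strong models, when the orders, the operators and the noise law are all free to vary?}

We give a complete answer for SPHARMA models (Theorem \ref{thm:arma}) and for SPHAR models (Theorem \ref{thm:ar}), with no spectral, mixing or higher moment assumptions. We then examine the role of isotropy. For band-limited anisotropic models, that is, for vector time series, the first result persists under a full rank condition, but the autoregressions acquire new limits (Theorem \ref{thm:vector}). For general functional linear processes, as in \cite{Bosq}, even the first result is false (Theorem \ref{thm:functional}).

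To our knowledge these characterizations are new already for real-valued time series. The closest earlier work is that of Bickel and B\"uhlmann \cite{BB96,BB97}, who studied the closure of real linear processes under Mallows and total variation convergence of \emph{finite-dimensional} distributions. That closure is very large: it contains Poisson sums of independent copies of a stationary process, which need not be ergodic. We show that no such new limits survive when the error is controlled uniformly in time, as it is in \cite{Cap}. Also related are the uniqueness theorems of Findley \cite{Fin} and Cheng \cite{Cheng}, which compare two exact linear representations of one process, and the study in \cite{KPP} of the statistics for which the autoregressive sieve bootstrap is valid.

The difficulty is that the spectrum controls the modulus of a transfer function but not its phase. Along an approximating sequence a filter may break into pieces that drift apart in time, or spread out and create a Gaussian term. We separate the pieces as in the concentration-compactness method \cite{Lions}. The main observation is that a mean-square approximation can be \emph{reversed}, by applying the inverse phase to both processes. This gives a fixed-point equation for the law of the noise, which we solve by iteration, in the spirit of P\'olya's characterization of the normal law \cite{Pol}. For autoregressions we must also show that a minimum-phase filter cannot imitate a long delay on any set of frequencies of positive measure. This is a local relative of Horowitz's bound \cite{Hor} on the coefficients of bounded zero-free functions.

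\paragraph{Plan of the paper.} Section \ref{sec:models} defines the models and the distance. The theorems are stated and illustrated in Section \ref{sec:main}, and proved in Section \ref{sec:proofs}.

\paragraph{Notation.} We write $\D$ for the open unit disc and $\TT$ for the unit circle, with normalized Lebesgue measure $\mu$. A scalar, vector or matrix function $b(z)=\sum_jb_jz^j$ on $\TT$ is understood to have real coefficients $b_j$, except in Lemma \ref{lem:delay}; its $L^2(\mu)$ norm is $\|b\|$. For the Hardy space $H^2$ and for inner and outer functions we refer to \cite{Gar}. A \emph{field} is a centered, strictly stationary sequence $T=\{T_t\}_{t\in\Z}$ of random elements of $L^2(\s;\R)$ with $\E\|T_0\|^2<\infty$. The vector $T_\ell(t)\in\R^{2\ell+1}$ collects the coefficients of $T_t$ on the real spherical harmonics $Y_{\ell,m}$, $|m|\le\ell$. Isotropy means invariance in law under $SO(3)$. All classes of processes are classes of laws.

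\section{Spherical linear fields}\label{sec:models}

\begin{definition}
A \emph{standard noise} is an i.i.d.\ sequence of arrays $\xi(t)=(\xi_\ell(t))_{\ell\ge0}$, $\xi_\ell(t)\in\R^{2\ell+1}$, whose entries are centered and orthonormal in $L^2(\Omega)$, and whose law is invariant under the action of $SO(3)$ on harmonic coefficients. A \emph{spherical linear field} is a field of the form
\begin{equation}\label{eq:lin}
T_\ell(t)=\sum_{j\in\Z}\psi_{\ell;j}\,\xi_\ell(t-j),\qquad \sum_{\ell\ge0}(2\ell+1)\|\psi_\ell\|^2<\infty,
\end{equation}
with scalar transfer functions $\psi_\ell(z)=\sum_j\psi_{\ell;j}z^j$.
\end{definition}

Different multipoles of $\xi(t)$ may be dependent. A \emph{strong SPHARMA process} is the stationary solution of
\[
T_t-\sum_{j=1}^p\Phi_jT_{t-j}=Z_t+\sum_{j=1}^q\Theta_jZ_{t-j},
\]
where $Z$ is an i.i.d.\ isotropic field, with angular power spectrum $C_{\ell;Z}$, and $\Phi_j,\Theta_j$ are integral operators with continuous isotropic kernels and eigenvalues $\phi_{\ell;j},\theta_{\ell;j}$. We always assume causality: $\phi_\ell(z)=1-\sum_j\phi_{\ell;j}z^j$ has no zeros in $\overline\D$. The process is \emph{invertible} if the same holds for $\theta_\ell(z)=1+\sum_j\theta_{\ell;j}z^j$. The cases $q=0$ and $p=0$ are called SPHAR and SPHMA.

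By \cite[Section 4]{Cap}, such a process is linear, with $\psi_\ell=C_{\ell;Z}^{1/2}\theta_\ell/\phi_\ell$; where $C_{\ell;Z}=0$ we take $\xi_\ell$ to be an independent Gaussian vector. Conversely, suppose that only finitely many $\psi_\ell$ in \eqref{eq:lin} are non-zero, and put $Z_\ell=\psi_\ell(0)\xi_\ell$. We obtain a strong SPHMA process if the non-zero $\psi_\ell$ are polynomials with $\psi_\ell(0)\ne0$, and a strong SPHAR process if they are reciprocals of polynomials without zeros in $\overline\D$.

\begin{definition}
For two fields, or two stationary processes in $\R^d$, let
\[
\rb(T,T')^2=\inf\ \sup_{t\in\Z}\E\|T_t-T'_t\|^2,
\]
the infimum being over all realizations of $T$ and $T'$ on a common probability space.
\end{definition}

This is the extension of Ornstein's $\bar d$ metric due to Gray, Neuhoff and Shields \cite{GNS}. Averaging a coupling over time shifts and taking a weak limit shows that stationary couplings suffice. For isotropic fields we may also average over rotations, so that $\rb^2/4\pi$ is the best uniform bound on $\E|T_t(x)-T_t'(x)|^2$. Thus $\rb$ measures the $L^2(\Omega)$ error of \cite[Section 5.2]{Cap} under the most favorable coupling. \emph{Limits of processes are always taken in $\rb$.} For two linear fields driven by the same noise,
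\begin{equation}\label{eq:same}
\rb(T,T')^2\le\sum_\ell(2\ell+1)\|\psi_\ell-\psi'_\ell\|^2.
\end{equation}

\section{Main results}\label{sec:main}

\subsection{SPHARMA and SPHAR approximations}

\begin{theorem}\label{thm:arma}
For a field $T$ the following are equivalent:
\begin{enumerate}
\item $T$ is a limit of strong SPHMA processes;
\item $T$ is a limit of strong SPHARMA processes;
\item $T$ is a limit of spherical linear fields;
\item $T$ is a spherical linear field.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:ar}
For a field $T$ the following are equivalent:
\begin{enumerate}
\item $T$ is a limit of strong SPHAR processes;
\item $T$ is a limit of invertible strong SPHMA processes;
\item $T$ is a limit of invertible strong SPHARMA processes;
\item there are a representation \eqref{eq:lin} and a set $J$ of multipoles such that $\psi_\ell$ belongs to $H^2$ and has no zeros in $\D$ for $\ell\in J$, while $(\xi_\ell)_{\ell\notin J}$ is Gaussian and independent of $(\xi_\ell)_{\ell\in J}$.
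\end{enumerate}
\end{theorem}

\begin{remark}
In \cite{Cap} isotropy is defined through covariances. Both theorems hold under that convention too, with the same proofs, if rotation invariance of the law is deleted from the definition of a standard noise.
\end{remark}

A nonlinear field is therefore at a positive distance from the whole strong SPHARMA class. Neither a larger order nor another noise law can remove this error.

\begin{example}
Let $G$ be a centered isotropic Gaussian field with covariance $k(\langle x,y\rangle)r_{t-s}$, where $k$ is continuous, $k(1)=r_0=1$, $r_{\pm1}=r\in(0,1/2]$, and $r_t=0$ otherwise. The field $T=G^2-1$ is isotropic and $1$-dependent, with moments of all orders. By Wick's formula, its monopole has spectral density and bispectrum equal to positive multiples of
\[
f(\lambda)=1+2r^2\cos\lambda,\qquad \beta(\lambda,\nu)=1+2r^2\big(\cos\lambda+\cos\nu+\cos(\lambda+\nu)\big).
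\]
For a linear process with a finite third moment, $|\beta(\lambda,\nu)|^2/(f(\lambda)f(\nu)f(\lambda+\nu))$ is a.e.\ constant. Here this ratio is continuous and is not constant on the line $\nu=0$. Hence $T$ is not a limit of strong SPHARMA processes.
\end{example}

\begin{example}\label{ex:zeros}
Let $T_t=X_tY_{0,0}$, where $X$ is a non-Gaussian real linear process whose transfer function $\psi$ is a.e.\ non-zero. By \cite{Cheng}, the law of $X$ determines $\psi$ up to a factor $cz^k$. So for $\psi(z)=1-2z$ we obtain a strong SPHMA(1) process that is not a limit of strong SPHAR processes. In contrast, for the singular inner function
\begin{equation}\label{eq:S}
\psi(z)=S(z):=\exp\Big(-\frac{1+z}{1-z}\Big)
\end{equation}
the field is such a limit. In this case $X$ is uncorrelated, hence equal to its Wold innovation, but it is not i.i.d. Independence of the Wold innovations is thus not necessary for approximation by strong autoregressions.
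\end{example}

\subsection{Anisotropic approximations}

A band-limited field is a time series in $\R^d$, $d=(L+1)^2$. If the operators may be anisotropic, the models become the usual causal VARMA and VAR processes; as before, \emph{strong} refers to centered i.i.d.\ innovations with finite variance. We call a process in $\R^d$ \emph{linear} if it has the form $\sum_{j\in\Z}\psi_j\xi(t-j)$, where $\psi$ is a square-integrable $d\times d$ matrix function and $\xi$ is centered and i.i.d.\ with covariance $I_d$.

\begin{theorem}\label{thm:vector}
Let $T$ be a centered strictly stationary process in $\R^d$ with an a.e.\ invertible spectral density matrix.
\begin{enumerate}
\item $T$ is a limit of strong VARMA processes if and only if it is linear.
\item $T$ is a limit of strong causal VAR processes if and only if it has a linear representation satisfying at least one of the following:
\begin{itemize}
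\item[\rm(a)] the entries of $\psi$ belong to $H^2$ and $\det\psi$ has no zeros in $\D$;
\item[\rm(b)] for some $e\ne0$, $\langle e,\xi(0)\rangle$ is Gaussian and independent of the projection of $\xi(0)$ on $e^\perp$.
\end{itemize}
\end{enumerate}
\end{theorem}

\begin{remark}
Add an independent Gaussian white noise in the multipole $\ell=1$ to the SPHMA(1) process of Example \ref{ex:zeros}. The resulting isotropic field is still not a limit of strong SPHAR processes. By (b), it \emph{is} a limit of strong autoregressions with anisotropic kernels. Giving up the symmetry of the model can thus be necessary even when the target is symmetric.
\end{remark}

We do not treat singular spectral density matrices in Theorem \ref{thm:vector}. If both isotropy of the models and the bound on the dimension are dropped, closedness is lost.

\begin{theorem}\label{thm:functional}
There is an isotropic field $T$ which is a limit of processes $Z_t+\sum_{j=1}^q\Theta_jZ_{t-j}$, with i.i.d.\ fields $Z$ and finite rank operators $\Theta_j$, but which has no mean-square convergent representation $\sum_{j\in\Z}\Psi_j\varepsilon_{t-j}$ with bounded operators $\Psi_j$ and centered, square-integrable, i.i.d.\ Hilbert-valued $\varepsilon_t$.
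\end{theorem}

\section{Proofs}\label{sec:proofs}

The first three theorems share one argument. In the \emph{spherical case} the blocks are $E_\ell=\R^{2\ell+1}$, $\ell\ge0$, and a \emph{multiplier} is a family of bounded scalar functions on $\TT$, one for each block. In the \emph{vector case} there is one block $E_0=\R^d$, a multiplier is a bounded $d\times d$ matrix function, and no invariance is required of a standard noise. Adjoints, unitarity and projections are meant pointwise on $\TT$, and convergence is meant block by block. Measurable choices are made on the upper half circle and extended by conjugation. Vector functions always have finitely many non-zero blocks. For a process $X$ and a vector trigonometric polynomial $a$, put
\[
X[a]=\sum_j\langle a_j,X(-j)\rangle .
\]
For a standard noise this extends to an isometry on square-integrable functions.

Let $T^n$ be linear with noise $\xi^n$, and let $g_n$ be the transpose of its transfer function, so that $T^n[a]=\xi^n[g_na]$. Write $g_n=u_ns_n$, where $s_n=(g_n^*g_n)^{1/2}$ and $u_n$ is a unitary multiplier. Assume that $\rb(T^n,T)\to0$ and, in the vector case, that $T$ is as in Theorem \ref{thm:vector}. We pass to subsequences without changing notation.

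Choose stationary couplings with $\delta_n^2=\E\|T_0-T_0^n\|^2\to0$. By the Cauchy--Schwarz inequality for cross-spectral measures, every entry of the spectral measure of $T^n$ converges in total variation to that of $T$. Hence $g_n^*g_n$ converges in $L^1$ to $s^2$ for some $s\ge0$. It follows that $s_n\to s$ in $L^2$, and $\E\,T[a]^2=\|sa\|^2$. We discard the blocks where $s_\ell=0$ a.e., since $T$ vanishes there. Let $A_\ell$ be the set where $s_\ell$ is invertible; in both cases $s_\ell=0$ a.e.\ outside $A_\ell$. Define
\[
\K=\{b\text{ square-integrable}:\ b_\ell=0\text{ outside }A_\ell\text{ for every }\ell\}.
\]
This space is invariant under multipliers, and $sa\mapsto T[a]$ extends to an isometry $b\mapsto T(b)$ from $\K$ into $L^2(\Omega)$.

\begin{lemma}\label{lem:noise}
There is a standard noise $\xi$ such that, along a subsequence, the functionals
\[
\Lambda(b)=e^{\|b\|^2/2}\,\E e^{i\xi[b]},\qquad \Lambda_T(b)=e^{\|b\|^2/2}\,\E e^{iT(b)}
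\]
satisfy
\begin{equation}\label{eq:unif}
\epsilon_n(b):=\sup_{v\text{ unitary}}|\Lambda_T(vb)-\Lambda(u_nvb)|\longrightarrow0,\qquad b\in\K .
\end{equation}
\end{lemma}

\begin{proof}
The spectral measure of $T-T^n$ has total trace $\delta_n^2$, so
$\|T(sa)-\xi^n[g_na]\|_{L^2(\Omega)}\le\delta_n\|a\|_\infty$.
This holds first for trigonometric polynomials and then, by Fej\'er means, for bounded $a$. If $b\in\K$ is such that every $\|s_\ell^{-1}\|_{\rm op}|b_\ell|$ is bounded on $A_\ell$, then $a=s^{-1}vb$ is bounded uniformly in $v$, and $g_na-u_nvb=u_n(s_n-s)a$. Therefore
\begin{equation}\label{eq:unif0}
\epsilon'_n(b):=\sup_{v\text{ unitary}}\|T(vb)-\xi^n[u_nvb]\|_{L^2(\Omega)}\longrightarrow0 .
\end{equation}
Such $b$ are dense and all the maps involved are isometries, so \eqref{eq:unif0} holds for every $b\in\K$.

Next we show that the noises lose no variance in the limit. Take a unit vector $e\in E_\ell$ and $b=\one_{A_\ell}e$. For fixed $p$, the variables $\xi^p[c]^2$, with $c$ in block $\ell$ and $\|c\|\le1$, are uniformly integrable. Indeed, $\xi^p_\ell(t)$ splits into a bounded centered part, which gives bounded fourth moments, and a remainder of arbitrarily small variance. Apply \eqref{eq:unif0} at the indices $n$ and $p$, both times with $v=u_n^*$. The quadratic Wasserstein distance between $\xi^n[b]$ and $\xi^p[u_pu_n^*b]$ is then at most $\epsilon_n'(b)+\epsilon_p'(b)$, whence
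\[
\lim_{R\to\infty}\limsup_n\big\|(|\xi^n[b]|-R)_+\big\|_{L^2(\Omega)}\le\epsilon'_p(b).
\]
As $p$ is arbitrary, the $\xi^n[b]^2$ are uniformly integrable. So are the $\langle e,\xi^n_\ell(0)\rangle^2$, because $\E(\xi^n[b]\mid\xi^n(0))=\mu(A_\ell)\langle e,\xi^n_\ell(0)\rangle$.

Along a subsequence, $\xi^n(0)$ thus converges in law, and in the quadratic Wasserstein distance on each finite set of blocks. The limit defines a standard noise $\xi$, since rotation invariance passes to the limit. Coupling $\xi^n(t)$ with $\xi(t)$ optimally on the blocks of $b$, independently over $t$, gives $\|\xi^n[c]-\xi[c]\|_{L^2(\Omega)}\le o(1)\|c\|$ for $c$ in those blocks. Now \eqref{eq:unif} follows from \eqref{eq:unif0}.
\end{proof}

Put $\chi(x)=e^{|x|^2/2}\E e^{i\langle x,\xi(0)\rangle}$, so that $\Lambda(b)=\prod_j\chi(b_j)$. On a fixed finite set of blocks, Taylor's formula gives $|\chi(x)-1|\le\eta(|x|)|x|^2$, with $\eta$ finite, non-decreasing and $\eta(0+)=0$. For any square-summable family $(x_i)$ in those blocks, the product of the $\chi(x_i)$ therefore converges absolutely, and
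\begin{equation}\label{eq:lind}
\Big|\prod_i\chi(x_i)-1\Big|\le\exp\Big(\eta\big(\sup_i|x_i|\big)\sum_i|x_i|^2\Big)-1 .
\end{equation}
In particular, $|\Lambda(c)-1|\le C\|c\|^2$ for $c$ in those blocks with $\|c\|$ bounded.

The next statement is the core of the paper.

\begin{proposition}\label{prop:main}
Along a subsequence there are integers $N_{n,k}$, indexed by finitely or countably many $k\ge1$, with $|N_{n,k}-N_{n,k'}|\to\infty$ for $k\ne k'$, as well as multipliers $w_k$, a unitary multiplier $u$, and mutually orthogonal projection multipliers $P_0,P_1,\dots$ with sum $I$, such that:
\begin{enumerate}
\item for $k\ge1$, $z^{-N_{n,k}}u_n\to w_k$ weak$^*$ in $L^\infty$, $P_kw_k=P_ku$, and $z^{-N_{n,k}}P_ku_n\to P_ku$ in $L^2$;
\item $\Lambda(b)=\prod_{k\ge1}\Lambda(P_kb)$ for $b\in\K$;
\item $\Lambda_T(b)=\Lambda(ub)$ for $b\in\K$, so that $T$ is linear, with noise $\xi$ and transposed transfer function $us$;
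\item if $c\in\K$ and $P_0c=c$, then $\chi(x+\int c\,d\mu)=\chi(x)$ for every constant function $x\in\K$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Step 1: separating the pieces.} Let $\widehat u_{n,\ell}(j)$ be the $j$th Fourier coefficient of $u_n$ in block $\ell$, viewed as an operator on $E_\ell$, and set
\[
\alpha_n(j)^2=\sum_\ell 2^{-\ell-1}(\dim E_\ell)^{-1}\|\widehat u_{n,\ell}(j)\|_{\rm HS}^2,\qquad\text{so that}\quad\sum_j\alpha_n(j)^2\le1 .
\]
Choose distinct integers $j_{n,1},j_{n,2},\dots$, each maximizing $\alpha_n$ among those not yet chosen. Outside the first $i$ of them, $\alpha_n\le i^{-1/2}$. By a diagonal argument we may assume that each difference $j_{n,i}-j_{n,i'}$ is either eventually constant or tends to infinity in modulus. The first alternative is an equivalence relation on the indices $i$. Let $N_{n,k}$ be $j_{n,i}$ for a fixed representative $i$ of the $k$th class, and assume, by a further extraction, that $z^{-N_{n,k}}u_n\to w_k$ weak$^*$. With $I_{n,R}=\bigcup_{k\le R}[N_{n,k}-R,N_{n,k}+R]$ we have
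\begin{equation}\label{eq:small}
\lim_{R\to\infty}\limsup_n\sup_{j\notin I_{n,R}}\alpha_n(j)=0 .
\end{equation}

Fix a unitary multiplier $v$ and a square-integrable $b$. Each coordinate of $vu_nb$ is a finite sum of entries of $u_n$ times fixed integrable functions. Approximating these functions in $L^1$ by trigonometric polynomials shows that \eqref{eq:small} also holds with $|(vu_nb)_j|$ in place of $\alpha_n(j)$. Moreover $(vu_nb)_{N_{n,k}+j}\to(vw_kb)_j$, and the intervals forming $I_{n,R}$ are eventually disjoint. It follows that $\sum_k\|w_kb\|^2\le\|b\|^2$. The same statements hold for $u_n^*$, $-N_{n,k}$ and $w_k^*$. Since $b$ is arbitrary,
\begin{equation}\label{eq:bessel}
\sum_kw_k^*w_k\le I,\qquad\sum_kw_kw_k^*\le I\qquad\text{a.e.}
\end{equation}
Split the product $\Lambda(vu_nb)$ into the factors with $j\in I_{n,R}$ and the others, bound the latter by \eqref{eq:lind}, and let $n\to\infty$ and then $R\to\infty$. Doing the same for the adjoints, we get
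\begin{equation}\label{eq:split}
\Lambda(vu_nb)\to\prod_k\Lambda(vw_kb),\qquad \Lambda(vu_n^*b)\to\prod_k\Lambda(vw_k^*b).
\end{equation}

\emph{Step 2: reversing the approximation.} Let $b\in\K$. From \eqref{eq:unif} and \eqref{eq:split} with $v=I$,
\begin{equation}\label{eq:forward}
\Lambda_T(b)=\prod_k\Lambda(w_kb).
\end{equation}
Now use \eqref{eq:unif} at the indices $n$ and $p$ with $v=u_n^*$. This gives $|\Lambda(b)-\Lambda(u_pu_n^*b)|\le\epsilon_n(b)+\epsilon_p(b)$. Letting $n\to\infty$ and using \eqref{eq:split},
\[
\Big|\Lambda(b)-\prod_k\Lambda(u_pw_k^*b)\Big|\le\epsilon_p(b).
\]
As $p\to\infty$ the $k$th factor tends to $\Lambda_T(w_k^*b)$. It differs from $1$ by at most $C\|w_k^*b\|^2$, which is summable. Hence $\Lambda(b)=\prod_k\Lambda_T(w_k^*b)$, and \eqref{eq:forward} yields
\begin{equation}\label{eq:fixed}
\Lambda(b)=\prod_{k,k'}\Lambda(w_{k'}w_k^*b),\qquad b\in\K .
\end{equation}

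\emph{Step 3: iteration.} For $k\ge1$ let $P_k=\lim_m(w_kw_k^*)^m$ and $Q_k=\lim_m(w_k^*w_k)^m$. These are the projections on the eigenspaces of eigenvalue $1$, and $w_kQ_k=P_kw_k$. By \eqref{eq:bessel}, $w_{k'}^*P_k=0$ and $w_{k'}Q_k=0$ for $k'\ne k$. Thus the $P_k$ are mutually orthogonal, and so are the $Q_k$. With $P_0=I-\sum_{k\ge1}P_k$ and $Q_0=I-\sum_{k\ge1}Q_k$ we obtain
\[
w_k=v_k+r_k,\qquad v_k=P_kw_kQ_k,\quad r_k=P_0w_kQ_0,\quad v_kv_k^*=P_k,\quad v_k^*v_k=Q_k .
\]
A vector whose length is preserved by $w_k(z)$ lies in the range of $Q_k(z)$. As the blocks are finite-dimensional, $\|r_k(z)\|_{\rm op}<1$ in each of them. Taking traces in \eqref{eq:bessel} shows that these norms are square-summable in $k$. Hence their supremum $\kappa(z)$, over all $k$ and the finitely many blocks of $b$, satisfies $\kappa<1$ a.e.

Iterating \eqref{eq:fixed} $m$ times gives $\Lambda(b)=\prod_W\Lambda(Wb)$, the product being over all words
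\[
W=w_{k_{2m}}w^*_{k_{2m-1}}\cdots w_{k_2}w_{k_1}^* .
\]
By \eqref{eq:bessel}, $\sum_W\|Wb\|^2\le\|b\|^2$. We have $w_{k'}w_k^*=\one_{\{k=k'\}}P_k+r_{k'}r_k^*$, where the last term acts within the range of $P_0$. So a word whose indices are not all equal coincides with the same word in the $r_k$, and $\|Wb\|\le\|\kappa^{2m}b\|\to0$. By \eqref{eq:lind}, the product over all these words tends to $1$. The remaining words are $(w_kw_k^*)^m$. They converge to $P_k$ and satisfy $\|(w_kw_k^*)^mb\|\le\|w_k^*b\|$. Dominated convergence now proves (ii).

\emph{Step 4: conclusion.} In each block $P_k(z)$ and $Q_k(z)$ have equal ranks for $k\ge1$, and hence also for $k=0$. Choose a multiplier $v_0$ with $v_0v_0^*=P_0$ and $v_0^*v_0=Q_0$; in the spherical case take $v_0=P_0=Q_0$. Then $u=\sum_{k\ge0}v_k$ is unitary, and $P_ku=v_k=P_kw_k$ for $k\ge1$. The functions $z^{-N_{n,k}}P_ku_n$ converge weakly to $P_ku$ and have the same Hilbert--Schmidt $L^2$ norm as their limit. This proves (i).

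By (ii), $\Lambda(w_kb)=\Lambda(v_kb)$ and $\Lambda(ub)=\prod_{k\ge1}\Lambda(v_kb)$. With \eqref{eq:forward} this gives $\Lambda_T(b)=\Lambda(ub)$. Thus $T[a]=T(sa)$ has the law of $\xi[usa]$ for every trigonometric polynomial $a$, which proves (iii).

Finally, if $P_0c=c$, then (ii) gives $\Lambda(tc)=1$ for all real $t$, so $\xi[c]$ is Gaussian. By Cram\'er's theorem each of its independent summands is Gaussian, that is, $\chi(c_j)=1$ for all $j$. Using (ii) again, $\chi(x+c_0)=\Lambda(x+c)=\Lambda(x)=\chi(x)$, where $c_0=\int c\,d\mu$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:arma}]
The implications (i)$\Rightarrow$(ii)$\Rightarrow$(iii) are clear. Proposition \ref{prop:main}(iii) gives (iii)$\Rightarrow$(iv), once the discarded blocks are restored with $\psi_\ell=0$ and independent Gaussian noise. Assume (iv). By \eqref{eq:same}, at an arbitrarily small cost we may keep only the coefficients with $\ell\le L$ and $|j|\le M$, and perturb them so that $\psi_{\ell;-M}\ne0$ for all $\ell\le L$. Multiplying every transfer function by $z^M$ does not change the law, and produces a strong SPHMA($2M$) process.
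\end{proof}

For autoregressions we have to bound the delays $N_{n,k}$.

\begin{lemma}\label{lem:delay}
Let $h_n$ be outer functions such that $\log^+|h_n|$ converges in $L^1(\TT)$, and let $N_n\in\Z$. Suppose that, on a set $B$ of positive measure, $z^{-N_n}h_n$ converges in measure to a function that is finite and non-zero a.e.\ on $B$. Then $(N_n)$ is bounded.
\end{lemma}

\begin{proof}
Suppose that $|N_n|\to\infty$ along a subsequence. By Kolmogorov's weak type inequality for the conjugate function, the outer functions of modulus $\max(1,|h_n|)$, taken positive at the origin, converge in measure to a finite non-vanishing limit. Dividing by them, we may assume $|h_n|\le1$. Every weak$^*$ cluster point of $(h_n)$ belongs to $H^\infty$ and, by the Riemann--Lebesgue lemma, vanishes on $B$. It is therefore zero, and $h_n(0)\to0$. Since $h_n$ is outer, the periodic functions $U_n(t)=-\log|h_n(e^{it})|\ge0$ satisfy
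\begin{equation}\label{eq:mass}
\int_{-\pi}^{\pi}U_n(t)\,dt\to\infty .
\end{equation}

\emph{Choice of a point.} Regard $B$ as a periodic subset of $\R$. Let $\gamma_n(t)=e^{-iN_nt}h_n(e^{it})$, and let $\gamma$ be its limit on $B$. By the Hardy--Littlewood maximal theorem we may assume that $\one_B|\gamma_n-\gamma|$ and its maximal function both tend to zero a.e. Choose a point of $B$ where this happens, where $\gamma\ne0$, and which is a Lebesgue point of $\one_B$, of $\one_B\gamma$ and of every $U_n$. After rotating the variable and multiplying $h_n$ by unimodular constants, this point is $0$. Put $c=\gamma(0)$ and $\alpha=-\log|c|$. Then $U_n(0)\to\alpha$, and
\begin{equation}\label{eq:zoom}
\int_{-1}^1|\gamma_n(y_nx)-c|\,dx\to0\qquad\text{for every positive sequence }y_n\to0 .
\end{equation}

\emph{Choice of a scale.} The function
\[
M_n(y)=\frac2\pi\int_\R\frac{U_n(yt)}{(1+t^2)^2}\,dt
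\]
is continuous for $y>0$, with $M_n(0+)=U_n(0)$. By \eqref{eq:mass}, $M_n(y)\to\infty$ for each fixed $y$. So for large $n$ there are $y_n\to0$ with
\begin{equation}\label{eq:scale}
M_n(y_n)=\alpha+1 .
\end{equation}
For $\operatorname{Im}\zeta>0$, the Poisson representation of outer functions gives $e^{-iN_ny_n\zeta}h_n(e^{iy_n\zeta})=e^{iG_n(\zeta)}$, where, for some real $\tau_n$,
\[
G_n(\zeta)=\tau_n-N_ny_n\zeta+\frac1\pi\int_\R\Big(\frac1{t-\zeta}-\frac t{1+t^2}\Big)U_n(y_nt)\,dt .
\]
Differentiating the Poisson kernel, we see that $V_n(y)=\operatorname{Im}G_n(iy)$ satisfies
\begin{equation}\label{eq:V}
V_n(1)-V_n'(1)=M_n(y_n)=\alpha+1 .
\end{equation}
We shall show that the left side tends to $\alpha$, a contradiction.

\emph{Passage to the limit.} We have the identity
\[
\frac1{t-\zeta}-\frac t{1+t^2}=\frac{\zeta}{1+t^2}+\frac{t(1+\zeta^2)}{(1+t^2)^2}+\frac{H(t,\zeta)}{(1+t^2)^2},\qquad H(t,\zeta)=\frac{(1+\zeta^2)(1+t\zeta)}{t-\zeta}.
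\]
Hence $G_n=q_n+R_n$, where $q_n$ is a real polynomial of degree at most two and $R_n(\zeta)=\int H(t,\zeta)\,d\nu_n(t)$. Here $\nu_n$ is a positive measure, of mass $(\alpha+1)/2$ by \eqref{eq:scale}. The $R_n$ are locally uniformly bounded in the upper half-plane, so we may assume $R_n\to R$ locally uniformly.

For $\zeta$ in the square $\Delta=(-1,1)+i(0,1)$ we have $\operatorname{Im}H\ge-C$. Indeed, $H$ is bounded for $|t|\ge2$, and it differs from $(1+t^2)^2/(t-\zeta)$ by a polynomial in $(t,\zeta)$. Therefore $F_n=e^{iR_n}$ and $F=e^{iR}$ are uniformly bounded on $\Delta$. For $\varphi\in C^1_c(-1,1)$, the Cauchy--Riemann equations and an integration by parts give
\[
\Big|\int\big(F_n(x+iy)-F_n(x)\big)\varphi(x)\,dx\Big|\le Cy\|\varphi'\|_{L^1},
\]
and likewise for $F$. So the boundary values of $F_n$ converge weak$^*$ on $(-1,1)$ to those of $F$. They equal $e^{-iq_n(x)}\gamma_n(y_nx)$, and \eqref{eq:zoom} gives
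\[
c\,e^{-iq_n}\to F\qquad\text{weak$^*$ in }L^\infty(-1,1).
\]
The limit is not zero, by the boundary uniqueness theorem for bounded holomorphic functions. The quadratic coefficients of $q_n$ are then bounded, by van der Corput's lemma, and so are the linear ones, by the Riemann--Lebesgue lemma. Reducing the constant terms modulo $2\pi$, we may assume $q_n\to q$. The function $e^{i(q+R)}$ is bounded and holomorphic on $\Delta$, with boundary value $c$ a.e.\ on $(-1,1)$. It is thus identically $c$. Consequently $G_n$ converges locally uniformly to a constant with imaginary part $\alpha$. Hence $V_n(1)\to\alpha$ and $V_n'(1)\to0$, contradicting \eqref{eq:V}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ar}]
Assume (iv). By \eqref{eq:same} we may suppose that only the multipoles $\ell\le L$ are present. For $\ell\notin J$ the law depends on $\psi_\ell$ only through $|\psi_\ell|$. At a small cost we may therefore replace $\psi_\ell$ by the outer function of modulus $|\psi_\ell|+\delta$. Now all $\psi_\ell$, $\ell\le L$, are zero-free elements of $H^2$. They are the $L^2$ limits of $\psi_\ell(rz)$ as $r\uparrow1$. The latter functions are holomorphic and zero-free near $\overline\D$. So they are uniform limits both of polynomials without zeros in $\overline\D$ and of reciprocals of such polynomials. This proves (i) and (ii), each of which implies (iii).

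Assume (iii), and apply Proposition \ref{prop:main}. In each retained block, $g_{n,\ell}$ is outer for large $n$, and $\log^+|g_{n,\ell}|\to\log^+s_\ell$ in $L^1$. The projections are now indicator functions. Call $k\ge1$ \emph{active} if, for some $\ell$, $P_{k,\ell}=1$ on a subset of $A_\ell$ of positive measure. On that subset $z^{-N_{n,k}}g_{n,\ell}\to u_\ell s_\ell\ne0$ in measure, so $(N_{n,k})_n$ is bounded by Lemma \ref{lem:delay}. Since different sequences of delays drift apart, at most one $k$ is active. If none is, then $\Lambda=\Lambda_T=1$ on $\K$. In that case $T$ is Gaussian, and (iv) holds with $J=\emptyset$ and $\psi_\ell=s_\ell$.

Otherwise let $k$ be the active index, and assume that $N_{n,k}=N$ is constant. Put
\[
B_\ell=A_\ell\cap\{P_{k,\ell}=1\},\qquad J'=\{\ell:\mu(B_\ell)>0\},\qquad J=\{\ell:\mu(B_\ell)=1\}.
\]
For $\ell\in J'$, the $g_{n,\ell}$ converge weakly in $H^2$ to $h_\ell=z^Nw_{k,\ell}s_\ell\ne0$. By Hurwitz's theorem $h_\ell$ has no zeros in $\D$. It is also non-zero a.e.\ on $\TT$, so $\mu(A_\ell)=1$. For $\ell\in J$ we have $h_\ell=z^Nu_\ell s_\ell$.

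Let the subscript $J$ denote restriction to the blocks in $J$. Given a vector $x$ supported on finitely many blocks of $J'$, apply Proposition \ref{prop:main}(iv) to the constant $x_J$ and to
\[
c=\sum_{\ell\in J'\setminus J}\frac{\one_{\TT\setminus B_\ell}}{1-\mu(B_\ell)}\,x_\ell .
\]
We get $\chi(x)=\chi(x_J)$. By Proposition \ref{prop:main}(ii), $\Lambda(b)=\Lambda(P_kb)=\Lambda(b_J)$ for all $b\in\K$. Since $\Lambda$ is invariant under multiplication by $z^N$, part (iii) of that proposition gives
\[
\E e^{iT[a]}=\E e^{i\xi[(ha)_J]}\,\exp\Big(-\frac12\sum_{\ell\notin J}\|s_\ell a_\ell\|^2\Big).
\]
This is (iv), with $\psi_\ell=h_\ell$ for $\ell\in J$, and with $\psi_\ell=s_\ell$ and independent Gaussian noise for $\ell\notin J$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:vector}]
Part (i) is proved as Theorem \ref{thm:arma}, the first coefficient of the truncated filter being perturbed to an invertible matrix.

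\emph{Necessity in (ii).} Apply Proposition \ref{prop:main} to the approximating autoregressions. Here $\K$ contains all square-integrable functions. If $P_0\ne0$, there is a non-zero $c=P_0c$, and after multiplication by a power of $z$ we have $e=\int c\,d\mu\ne0$. Proposition \ref{prop:main}(iv) gives $\chi(x+te)=\chi(x)$ for all $x\in\R^d$ and $t\in\R$. Taking $x\perp e$ yields (b).

Suppose $P_0=0$, and consider the indices $k$ with $P_k\ne0$. For each of them $z^{-N_{n,k}}g_n\to w_ks\ne0$ weakly. Since the entries of $g_n$ lie in $H^2$, $(N_{n,k})_n$ is bounded below. Fix one such $k$. There is a set $B$ of positive measure on which all the ranks $d_i$ of the $P_i$ are constant and $d_k\ge1$; at most $d$ of these ranks are non-zero. By Proposition \ref{prop:main}(i), $(\sum_iz^{-N_{n,i}}P_i)g_n\to us$ in measure on $B$. Taking determinants,
\[
z^{-\sum_id_iN_{n,i}}\det g_n\to\det(us)\ne0\qquad\text{in measure on }B .
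\]
For large $n$, $\det g_n$ is the reciprocal of a polynomial without zeros in $\overline\D$, hence outer. Also $\log^+|\det g_n|$ converges in $L^1$, because it converges in measure and is at most $\operatorname{tr}s_n$. By Lemma \ref{lem:delay}, $\sum_id_iN_{n,i}$ is bounded. Its terms are bounded below, so $(N_{n,k})_n$ is bounded. It follows that only one $P_k$ is non-zero, and it equals $I$. Along a subsequence $g_n\to z^Nus$ in $L^2$ for some $N$, and Hurwitz's theorem gives (a) for the transpose of $z^Nus$.

\emph{Sufficiency in (ii).} Under (a), approximate $\psi(z)$ by $\psi(rz)$, and $\psi(rz)^{-1}$ uniformly on $\overline\D$ by its Taylor polynomials. This gives causal VAR approximations. It remains to approximate a process satisfying (b) by processes satisfying (a). For $d=1$ this was done in the proof of Theorem \ref{thm:ar}, so let $d\ge2$. Rotate the noise so that its last coordinate is the independent Gaussian one, and write $\psi=[V,p]$, where $p$ is the last column. The law is unchanged if $V$ is multiplied by a power of $z$, or $p$ by a scalar function of modulus one. So we may assume that $V$ is a polynomial matrix, of degree at most $D\ge1$.

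After an arbitrarily small perturbation, the two minors of $V$ obtained by deleting the last and the first row are coprime. Indeed, their resultant, computed with formal degree $D(d-1)$, is a polynomial in the coefficients of $V$. It does not vanish identically, since the bidiagonal matrix with $V_{ii}=1$, $V_{i+1,i}=z^D$ has minors $1$ and $z^{D(d-1)}$. B\'ezout's identity then provides a polynomial column $y$ with $\det[V,y]=1$. Thus $p=V\alpha+\beta y$, with a square-integrable vector function $\alpha$ and a square-integrable scalar function $\beta$. By a small change of $p$ we may assume that $|\beta|$ is bounded away from zero. Multiplying $p$ by a function of modulus one, we may assume that $\beta$ is outer.

Let $S$ be as in \eqref{eq:S}, and let $\pi_+$ be the orthogonal projection on $H^2$. Every Taylor coefficient of $S^n$ tends to zero. Hence $\|S^n\alpha-\pi_+(S^n\alpha)\|\to0$, first for trigonometric polynomials $\alpha$ and then in general by density. The matrix
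\[
\big[\,V,\ V\pi_+(S^n\alpha)+S^n\beta y\,\big]
\]
has entries in $H^2$ and determinant $S^n\beta$, so it satisfies (a). Its $L^2$ distance from $[V,S^np]$ tends to zero, and $[V,S^np]$ defines the same law as $[V,p]$.
\end{proof}

The last proof uses a critical branching mechanism of the kind familiar from cluster fields \cite{Kal}. The limit has long empty stretches, which are too likely for a linear process.

\begin{proof}[Proof of Theorem \ref{thm:functional}]
Let $Y$ be a stationary square-integrable process with values in $\{0,1,\dots\}$. Given $Y$, let $C_MY$ consist of independent Poisson variables with means $\frac2M(Y_t+\dots+Y_{t-M+1})$. Equivalently, each of the $Y_t$ individuals at time $t$ has independent Poisson$(2/M)$ numbers of children at the times $t,\dots,t+M-1$, and $C_MY$ counts the children. Let $\Pi_k$ be an i.i.d.\ Poisson$(2^{-k})$ sequence. Poisson variables with means $\lambda,\lambda'$ can be coupled with mean squared difference $|\lambda-\lambda'|+|\lambda-\lambda'|^2$. Hence each $C_M$ is $\rb$-continuous and, by the law of large numbers, $\rb(C_M\Pi_{k+1},\Pi_k)\to0$ as $M\to\infty$.

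Put $X^k=C_{M_1}\cdots C_{M_k}\Pi_k$ and $n_k=M_1+\dots+M_k$. Then $\E X_t^k=1$ and
\[
X^k_t=\sum_{j=0}^{n_k}\zeta_{t-j}(j),
\]
where $\zeta_t(j)$ counts the descendants at time $t+j$, in generation $k$, of the ancestors at time $t$. The vectors $\zeta_t$ are i.i.d.\ and square-integrable. Requiring that there be no ancestor at the times $1-n_k,\dots,n_k$, we find
\[
\Prob(X_1^k=\dots=X^k_{n_k}=0)\ge p_k:=\exp(-2^{1-k}n_k).
\]
With $M_1,\dots,M_k$ fixed, $\rb(X^{k+1},X^k)\to0$ as $M_{k+1}\to\infty$. We may thus choose the $M_k$ recursively so that $\sum_{i\ge k}\rb(X^{i+1},X^i)<(p_k/2n_k)^{1/2}$ for every $k\ge1$. Glue optimal stationary couplings of consecutive processes. Then $X^k$ converges in mean square to a stationary process $X$, with values in $\{0,1,\dots\}$ and mean one, and $\Prob(X_t\ne X_t^k)\le\E|X_t-X_t^k|^2\le p_k/2n_k$. Therefore
\begin{equation}\label{eq:void}
\Prob(X_1=\dots=X_{n_k}=0)\ge\tfrac12\exp(-2^{1-k}n_k),\qquad k\ge1 .
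\end{equation}

Let $e_0=Y_{0,0},e_1,e_2,\dots$ be orthonormal in $L^2(\s)$. The field $T_t=(X_t-1)e_0$ is isotropic. For fixed $k$ let $\tilde\zeta_t=\zeta_t-\E\zeta_t$, and take
\[
Z_t=\tilde\zeta_t(0)e_0+\delta\sum_{j=1}^{n_k}\tilde\zeta_t(j)e_j,\qquad\Theta_j=\delta^{-1}\langle\cdot,e_j\rangle e_0 .
\]
Then $Z_t+\sum_{j=1}^{n_k}\Theta_jZ_{t-j}$ tends to $(X_t^k-1)e_0$ as $\delta\to0$. So $T$ is a limit of the required kind.

Suppose that $T$ had a linear representation. Then $X_t=1+\sum_jf_j(\varepsilon_{t-j})$ with centered real terms. Conditioning on finitely many $\varepsilon$'s and using $X_t\ge0$ shows that every finite partial sum of the series is at least $-1$. By independence, the numbers $m_j=-\operatorname{ess\,inf}f_j(\varepsilon_0)\ge0$ satisfy $\sum_jm_j\le1$. It follows that $X_t\ge f_j(\varepsilon_{t-j})+m_j$ for every $j$. Since $X_0$ has mean one and vanishes with positive probability, some $f_j(\varepsilon_0)$ is positive with probability $p>0$. Then $\Prob(X_1=\dots=X_n=0)\le(1-p)^n$ for all $n$. As $n_k\ge k$, this contradicts \eqref{eq:void} for large $k$.
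\end{proof}

\begin{thebibliography}{99}\small
\bibitem{BB96} P.~J. Bickel and P. B\"uhlmann. What is a linear process? \emph{Proc. Natl. Acad. Sci. USA} 93 (1996), 12128--12131.
\bibitem{BB97} P.~J. Bickel and P. B\"uhlmann. Closure of linear processes. \emph{J. Theoret. Probab.} 10 (1997), 445--479.
\bibitem{Bosq} D. Bosq. \emph{Linear Processes in Function Spaces}. Springer, 2000.
\bibitem{Cap} A. Caponera. SPHARMA approximations for stationary functional time series on the sphere. \emph{Stat. Inference Stoch. Process.} 24 (2021), 609--634.
\bibitem{CDV} A. Caponera, C. Durastanti and A. Vidotto. LASSO estimation for spherical autoregressive processes. \emph{Stochastic Process. Appl.} 137 (2021), 167--199.
\bibitem{CM} A. Caponera and D. Marinucci. Asymptotics for spherical functional autoregressions. \emph{Ann. Statist.} 49 (2021), 346--369.
\bibitem{Cheng} Q. Cheng. On the unique representation of non-Gaussian linear processes. \emph{Ann. Statist.} 20 (1992), 1143--1145.
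\bibitem{DV} C. Durastanti and A. Vidotto. Ridge regularization for spherical functional autoregressions. arXiv:2612.30812, 2026.
\bibitem{Fin} D.~F. Findley. The uniqueness of moving average representations with independent and identically distributed random variables for non-Gaussian stationary time series. \emph{Biometrika} 73 (1986), 520--521.
\bibitem{Gar} J.~B. Garnett. \emph{Bounded Analytic Functions}, revised first edition. Springer, 2007.
\bibitem{GNS} R.~M. Gray, D.~L. Neuhoff and P.~C. Shields. A generalization of Ornstein's $\bar d$ distance with applications to information theory. \emph{Ann. Probab.} 3 (1975), 315--328.
\bibitem{GM} G. Greco and D. Marinucci. Sparsity for isotropic spherical random fields. arXiv:2601.21535, 2026.
\bibitem{Hor} C. Horowitz. Coefficients of nonvanishing functions in $H^\infty$. \emph{Israel J. Math.} 30 (1978), 285--291.
\bibitem{Kal} O. Kallenberg. Stability of critical cluster fields. \emph{Math. Nachr.} 77 (1977), 7--43.
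\bibitem{KPP} J.-P. Kreiss, E. Paparoditis and D.~N. Politis. On the range of validity of the autoregressive sieve bootstrap. \emph{Ann. Statist.} 39 (2011), 2103--2130.
\bibitem{Lions} P.-L. Lions. The concentration-compactness principle in the calculus of variations. The locally compact case, part 1. \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 1 (1984), 109--145.
\bibitem{Pol} G. P\'olya. Herleitung des Gau\ss schen Fehlergesetzes aus einer Funktionalgleichung. \emph{Math. Z.} 18 (1923), 96--108.
\end{thebibliography}

\end{document}
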